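# Stratified Adversarial Robustness by Bounded-Distance Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with a rejection option can withstand larger adversarial perturbations than one that must always answer. Chen et al. (2023) quantified this when small perturbations may not be rejected: every ordinary classifier yields a selective classifier whose entire robust error curve satisfies a tight bound. Their proof rejects a band around the decision boundary and examines each way an error can occur. We give a simpler proof, using a classifier that answers only where the desired guarantee asks for an answer. Small perturbations are then accepted by construction, and the rest follows from one distance estimate, without case analysis. The argument works for any number of classes, and a two-point example gives tightness for all parameter values at once.

## 1 Introduction

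Abstaining on a suspicious input is often safer than guessing its label, but a classifier that abstains after every tiny perturbation is of little use. Chen et al. (2023) therefore impose two requirements at a labeled point. Perturbations of size at most $\alpha\epsilon$ must be classified correctly, and perturbations of size at most $\epsilon$ must be classified correctly or rejected. Their main theorem converts any classifier $f^*$ into a selective classifier $f_\delta$. For every $\alpha$, the probability that $f_\delta$ fails these requirements is at most the robust error of $f^*$ at radius $\max\{\alpha+\delta,\,1-\delta\}\,\epsilon$.

Their construction starts from the inputs to be *rejected*, so each requirement needs its own geometric argument. We start from the inputs that have to be *accepted*. It then remains only to check that the requirements of two labeled points never conflict.

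This note contributes the following:

- A self-contained proof of the bound in Theorem 1 of Chen et al. from one distance estimate (Section 3). The same estimate also covers their original classifier (Appendix A.1).
- A two-point tightness example that serves every $\alpha$ and $\delta$ (Section 3).
- As a by-product, a proof that the inequality between radii used in the estimate is necessary (Appendix A.2).

The proof in Section 3 uses no cited result and nothing from the appendix.

### 1.1 Related Work

Rejection near the decision boundary was proposed by Laidlaw & Feizi (2019) and Tramèr (2022). Theorem 5 of the latter is the case $\alpha=0$, $\delta=\frac12$ of the bound, for any number of classes. Chen et al. (2023) extended that argument to all $\alpha$ and $\delta$, and theirs is the only earlier proof of the full statement that we know. Palumbo et al. (2024) use the same rejection rule in transductive learning and analyze it by intersecting two balls.

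The idea behind our construction is classical. A bounded-distance decoder answers when it is close to a codeword and otherwise reports failure, and the distance between codewords determines how many errors it can simultaneously correct and detect (Hamming, 1950). Tramèr (2022) pointed out the analogy with codes for his reduction in the opposite direction, from detectors to classifiers. Yang et al. (2020) obtain robust classifiers from separated classes, and Balcan et al. (2023) study a nearest-neighbor rule that abstains far from the training data. Here the codewords are all the points where $f^*$ is robust. The decoding radius varies with the codeword, which lets one classifier handle every $\alpha$.

## 2 The Stratified Rejection Setting

**Notations.** The input space $\mathcal X$ is a convex subset of a normed space, such as $\mathbb R^n$ or $[0,1]^n$, with distance $d$ and closed balls $\mathcal N(\mathbf x,r)=\{\mathbf u\in\mathcal X: d(\mathbf x,\mathbf u)\le r\}$. A classifier maps $\mathcal X$ to $\{1,\dots,k\}$. A selective classifier may also output the rejection symbol $\bot$. Labeled points $(\mathbf x,y)$ are drawn from a distribution $\mathcal D$.

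Convexity is implicit in Chen et al., whose proof evaluates $f^*$ on the segment between two inputs. Their theorem is false for arbitrary $\mathcal X$ (Appendix A.3).

**Review.** The *standard robust error* of a classifier $f^*$ at radius $r$ is

$$
R_r(f^*)=\Pr_{(\mathbf x,y)\sim\mathcal D}\big[f^*(\mathbf u)\ne y\text{ for some }\mathbf u\in\mathcal N(\mathbf x,r)\big].
$$

**Definition 1** (Chen et al., 2023). Let $\epsilon\ge0$ and $\alpha\in[0,1]$. A selective classifier $f$ *succeeds on $(\mathbf x,y)$ at level $\alpha$* if

$$
f=y\ \text{ on }\mathcal N(\mathbf x,\alpha\epsilon)\qquad\text{and}\qquad f\in\{y,\bot\}\ \text{ on }\mathcal N(\mathbf x,\epsilon).
$$

Otherwise it *fails*. The *robust error with rejection* $R^{\mathrm{rej}}_\epsilon(f,\alpha)$ is the probability of failure under $\mathcal D$. As a function of $\alpha$, it is the *robust error curve* of $f$.

Our upper bound is an inclusion of events, so it also holds for outer probability if these events are not measurable.

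## 3 Theoretical Analysis

The theorem answers two questions:

- **Q1.** *What robust error curve can be guaranteed, given a classifier without rejection?*
- **Q2.** *Is there data on which no selective classifier beats this guarantee?*

**Theorem 1** (Chen et al., 2023, for $k=2$). *Let $f^*$ be any classifier without rejection, let $\delta\in[0,1]$ and $\epsilon\ge0$, and put*

$$
\rho_\delta(\alpha)=\max\{(\alpha+\delta)\epsilon,\ (1-\delta)\epsilon\}.
$$

*There is a selective classifier $f_\delta$ such that, for every distribution $\mathcal D$,*

$$
R^{\mathrm{rej}}_\epsilon(f_\delta,\alpha)\le R_{\rho_\delta(\alpha)}(f^*)\qquad\text{for all }\alpha\in[0,1].\tag{1}
$$

*The bound is tight: there are a two-point distribution and a classifier $f^*$ for which every selective classifier $f$ has $R^{\mathrm{rej}}_\epsilon(f,\alpha)\ge R_{\rho_\delta(\alpha)}(f^*)>0$ for all $\alpha,\delta\in[0,1]$.*

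**Proof.** Call a triple $(\mathbf x,y,\alpha)$ with $\alpha\in[0,1]$ *safe* if $f^*=y$ on $\mathcal N(\mathbf x,\rho_\delta(\alpha))$. Define $f_\delta$ as follows:

> On input $\mathbf u$, output the label $c$ of a safe triple $(\mathbf z,c,\beta)$ with $d(\mathbf u,\mathbf z)\le\beta\epsilon$ (say, the least such label). Reject if there is no such triple.

Let $(\mathbf x,y,\alpha)$ be safe. By construction, no point of $\mathcal N(\mathbf x,\alpha\epsilon)$ is rejected. If a point $\mathbf u\in\mathcal N(\mathbf x,\epsilon)$ receives its label from $(\mathbf z,c,\beta)$, then

$$
d(\mathbf x,\mathbf z)\ \le\ \epsilon+\beta\epsilon\ =\ (1-\delta)\epsilon+(\beta+\delta)\epsilon\ \le\ \rho_\delta(\alpha)+\rho_\delta(\beta).\tag{2}
$$

So some point of the segment from $\mathbf x$ to $\mathbf z$ lies in both $\mathcal N(\mathbf x,\rho_\delta(\alpha))$ and $\mathcal N(\mathbf z,\rho_\delta(\beta))$, and evaluating $f^*$ there gives $c=y$. Hence $f_\delta$ succeeds on $(\mathbf x,y)$ at level $\alpha$. This proves (1), whose right side is the probability that $(\mathbf x,y,\alpha)$ is not safe.

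For tightness, take $\mathcal X=\mathbb R$ and any $p\in(0,\frac12]$. Give the labeled points $(0,1)$ and $(\epsilon,2)$ masses $1-p$ and $p$. The classifier $f^*\equiv1$ has robust error $p$ at every radius. At every level, any $f$ fails on the first point if $f(0)\ne1$ and on the second if $f(0)=1$, so its error is at least $p$. $\square$

**Comparison with the Original Proof.** Chen et al. (2023, Appendix B.3) distinguish two types of error and divide the first into two subcases. They then divide two of these three branches according to whether $f^*(\mathbf x)=y$. The conclusions are expressed through neighborhoods of the decision boundary of several widths and finally translated back into robust error.

Even without that bookkeeping, their route has two geometric claims to verify, as does Tramèr's: small perturbations stay out of the rejection band, and large ones cannot cross it. In the proof above, acceptance of small perturbations is the definition of $f_\delta$. The only claim to verify is $c=y$, and the decision boundary never appears.

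Their tightness example has four atoms and a shifted threshold classifier. It depends on $\alpha$ and fixes $\delta=(1-\alpha)/2$. We keep only its pair of conflicting points. Making $f^*$ constant removes both the margin computation and the restriction on $\delta$.

**Origin of the Radius.** The parameter $\delta$ cancels in the middle of (2). The proof uses only one property of the function $\rho=\rho_\delta$:

$$
\rho(\alpha)+\rho(\beta)\ge(1+\beta)\epsilon\qquad\text{for all }\alpha,\beta\in[0,1].\tag{3}
$$

Theorem 2 in Appendix A.2 shows that (3) is also necessary for a general bound of the form (1), and that every solution of (3) dominates some $\rho_\delta$. This explains the maximum in Theorem 1.

## 4 Conclusion and Discussion

Theorem 1 is an instance of bounded-distance decoding. Points where $f^*$ is robust with different labels are too far apart for their requirements to conflict, so one selective classifier can meet all the requirements together.

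**Limitations & Future Work.** The original proof was already elementary, and ours rests on the same two facts about normed spaces: the triangle inequality and the existence of segments. The saving comes from defining the classifier so that only one claim is left to check. Neither construction is computationally efficient in general. It would be interesting to know whether the decoding rule admits a useful approximation, as the band rule does in the defense of Chen et al.

---

# Supplementary Material

Appendix A.1 treats the classifier of Chen et al., Appendix A.2 determines all admissible radii, and Appendix A.3 shows that convexity cannot simply be dropped.

## A Additional Theory and Proofs

### A.1 Recovering the Band Classifier

The classifier of Chen et al. outputs $c$ at $\mathbf u$ if $f^*=c$ on $\mathcal N(\mathbf u,\delta\epsilon)$, and rejects if there is no such $c$. To obtain (1) for this particular classifier, let the decoder of Section 3 use every triple $(\mathbf z,c,\beta)$ with $f^*=c$ on $\mathcal N(\mathbf z,(\beta+\delta)\epsilon)$. These include all safe triples, and the proof goes through with $(\beta+\delta)\epsilon$ in place of $\rho_\delta(\beta)$.

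This decoder is exactly their classifier. If it labels $\mathbf u$ using $(\mathbf z,c,\beta)$, then $f^*=c$ on $\mathcal N(\mathbf u,\delta\epsilon)\subseteq\mathcal N(\mathbf z,(\beta+\delta)\epsilon)$. Conversely, if $f^*=c$ on $\mathcal N(\mathbf u,\delta\epsilon)$, then the triple $(\mathbf u,c,0)$ is available, so $\mathbf u$ is accepted.

### A.2 Optimality of the Radii in Theorem 1

The tightness statement of Theorem 1 concerns the value of the error. The next result concerns the radius at which $f^*$ is evaluated.

**Theorem 2.** *Let $\mathcal X=\mathbb R$, $k=2$ and $\epsilon>0$. For a function $\rho:[0,1]\to[0,\infty)$, the following are equivalent.*

*(a) For every $\mathcal D$ and $f^*$, some selective classifier $f$ satisfies $R^{\mathrm{rej}}_\epsilon(f,\alpha)\le R_{\rho(\alpha)}(f^*)$ for all $\alpha\in[0,1]$.*

*(b) The function $\rho$ satisfies (3).*

*(c) There is $\delta\in[0,\frac12]$ with $\rho\ge\rho_\delta$ on $[0,1]$.*

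**Proof.** (a) ⇒ (b). Suppose $\rho(\alpha)+\rho(\beta)<(1+\beta)\epsilon$. Replacing $\alpha$ by $\beta$ if necessary, assume $\rho(\alpha)\le\rho(\beta)$. Choose $s>\rho(\alpha)$ and $t>\rho(\beta)$ with $s+t=(1+\beta)\epsilon$. Give $(-s,1)$ mass $\frac13$ and $(t,2)$ mass $\frac23$. Let $f^*$ be $1$ on the negative numbers and $2$ elsewhere. Then $R_{\rho(\alpha)}(f^*)=0$ and $R_{\rho(\beta)}(f^*)\le\frac13$.

The classifier $f$ from (a) must therefore succeed on $(-s,1)$ at level $\alpha$ and on $(t,2)$ at level $\beta$. At $u=-s+\epsilon=t-\beta\epsilon$, this requires both $f(u)\in\{1,\bot\}$ and $f(u)=2$, a contradiction.

(b) ⇒ (c). Let $m=\inf\rho$. Taking $\alpha=\beta$ in (3) gives $m\ge\epsilon/2$. If $m>\epsilon$, then $\rho\ge\rho_0\equiv\epsilon$. Otherwise put $\delta=1-m/\epsilon\in[0,\frac12]$. Then $\rho(\beta)\ge m=(1-\delta)\epsilon$ for every $\beta$. Taking the infimum over $\alpha$ in (3) also gives $\rho(\beta)\ge(1+\beta)\epsilon-m=(\beta+\delta)\epsilon$.

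(c) ⇒ (a). This follows from Theorem 1, since $R_r(f^*)$ is non-decreasing in $r$. $\square$

### A.3 The Role of Convexity

Let $\epsilon>0$ and $\mathcal X=\{0,\epsilon\}$, with the two-point distribution of Section 3. The classifier with $f^*(0)=1$ and $f^*(\epsilon)=2$ has $R_{\epsilon/2}(f^*)=0$, because balls of radius $\epsilon/2$ in $\mathcal X$ are singletons. As in Section 3, every selective classifier $f$ has $R^{\mathrm{rej}}_\epsilon(f,0)\ge p>0$. So (1) fails on this input space for $\alpha=0$ and $\delta=\frac12$.
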